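\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}

\title{Optimal Size and Exact Complexity of Semidefinite Programs for Convex Combinations of bi-PPT States in Multipartite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex combinations of states with a positive partial transpose across some bipartition (bi-PPT states) form the standard relaxation of biseparability. For $n\ge3$ parties of total dimension $D$, their usual description has $2^n-2$ semidefinite constraints of order $D$. We ask whether another model can be essentially simpler, and give two negative answers. First, the least total order of a semidefinite description is $\Theta(2^nD)$, uniformly in the local dimensions. For qubits the usual model is optimal within a factor of $8$. The order of growth persists when a trace-norm error of $2^{-9n-18}$ is allowed. Second, deciding exactly whether a state has such a decomposition is polynomial-time equivalent to general semidefinite feasibility, already for three parties. The size bound rests on an explicit polyhedral face of dimension about $4^n/8$. The same construction gives an $n$-qubit subspace of the largest possible dimension, $2^{n-1}-1$, on which every state has a non-positive partial transpose across every bipartition.
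\end{abstract}

\section{Introduction}
A multipartite quantum state is genuinely entangled if it is not biseparable, that is, not a mixture of states each of which is a product across some bipartition. Replacing separability by positivity of the partial transpose (PPT) \cite{peres} leads to convex combinations of bi-PPT states, also called PPT mixtures. Jungnitsch, Moroder and G\"uhne \cite{jmg} showed that this relaxation can be tested by a semidefinite program. Recently, Fan, Han and Chen \cite{fhc} proposed an alternating direction method for approximating a given state by such a combination. Their model places two full-size semidefinite constraints on each of the $2^{n-1}-1$ bipartitions. This exponential overhead can be removed for special inputs, such as GHZ-diagonal states \cite{gs} and permutationally invariant states \cite{nmg}. It is therefore natural to ask whether the general problem also has an essentially simpler model, either a much smaller semidefinite program or an exact test that is easier than semidefinite programming.

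The first possibility belongs to the theory of semidefinite lifts \cite{gpt}, in which auxiliary variables sometimes shorten a description exponentially. Lower bounds in entanglement theory have concerned the separable states. These have no finite semidefinite description beyond the smallest dimensions \cite{fawzi}, and accurate approximations of them require superpolynomial size \cite{hnw,ghr}. Such results do not apply to PPT mixtures, which have a description of size below $D^2$. Counting dimensions gives the lower bound $D$, and we know of no stronger earlier bound. The second possibility concerns exact semidefinite feasibility, whose complexity is open \cite{ramana,pk,tv} and which has recently been encoded in questions on Max-Cut relaxations \cite{bcn}. In \cite{fhc}, bi-PPT decomposability is described as NP-hard for $n\ge4$, but the theorem cited there \cite{gharibian} concerns separability.

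Here we exclude both possibilities. Theorem \ref{thm:size} determines the least size of a semidefinite description up to an absolute constant, for all $n\ge3$ and all local dimensions. Its lower bound also holds for every tighter relaxation of biseparability, for accurate approximations, and for the parameter of any self-concordant barrier. Theorem \ref{thm:complete} shows that exact decomposability is as hard as any semidefinite feasibility problem, although for two parties it is decidable in polynomial time.

The main new ingredient is a subspace of half the dimension of the $n$-qubit space on which the PPT mixtures form a polytope. It deforms the span of the GHZ vectors $\ket{x}+\ket{-x}$, and starts from the fact that an equal mixture of two of them is biseparable \cite{gs}. That large polyhedral faces obstruct small lifts is known \cite{grt}. For approximate descriptions we use spectral sparsification \cite{bss,chs}, whose compatibility with lifts was established by Saunderson \cite{saunderson}.

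Section \ref{sec:pre} fixes the notation and quotes the tools from optimization. Section \ref{sec:main} states the results and describes the polyhedral face. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} discusses what remains open. The main proofs are in the three appendices.

\section{Notation and Preliminaries}\label{sec:pre}
\subsection{Convex Combinations of bi-PPT States}
Let $n\ge3$, let $d_1,\dots,d_n\ge2$ be the local dimensions, and let $D=d_1\cdots d_n$. A \emph{cut} is a nonempty set $S\subseteq\{1,\dots,n-1\}$. It stands for the bipartition $S|S^c$ of $\{1,\dots,n\}$. Writing a basis label as $(a,b)$, with $a$ on $S$ and $b$ on $S^c$, the partial transpose is
\[
(\rho^{\Gamma_S})_{(a,b),(a',b')}=\rho_{(a',b),(a,b')}.
\]
A Hermitian matrix $\rho$ is \emph{$S$-PPT} if $\rho\succeq0$ and $\rho^{\Gamma_S}\succeq0$. After the weights are absorbed into the components, the convex combinations of bi-PPT states form the compact set
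\begin{equation}\label{eq:P}
\PP=\Big\{\sum_S\rho_S\ \Big|\ \rho_S\succeq0,\ \ \rho_S^{\Gamma_S}\succeq0,\ \ \sum_S\tr\rho_S=1\Big\}.
\end{equation}
A vector is \emph{biproduct} if it is a product across some cut. The biseparable states are the mixtures of biproduct pure states, and they lie in $\PP$.

The Frobenius, trace and operator norms are denoted by $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The optimal value of the approximation problem in \cite{fhc} is
\[
f(\rho)=\min_{\sigma\in\PP}\tfrac12\|\rho-\sigma\|^2.
\]
That paper works with real matrices. For real $\rho$ this makes no difference, because the real part of an $S$-PPT matrix is $S$-PPT.

\subsection{Optimization Preliminaries}
\begin{definition}
A set $\QQ$ of Hermitian matrices has a semidefinite description of size $r\ge1$ if
\[
\QQ=\{\pi(u)\mid u\in\mathcal U,\ M(u)\succeq0\},
\]
where $\mathcal U$ is a finite-dimensional real affine space, $\pi$ and $M$ are affine maps, and $M(u)$ is Hermitian of order $r$.
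\end{definition}
Several constraints are combined block-diagonally, so the size is the sum of their orders. Auxiliary variables and linear equations cost nothing. The description \eqref{eq:P} has size
\[
r_*=(2^n-2)D.
\]
Let $\omega$ be an affine function that is nonnegative on $\QQ$. For $u_j\in\mathcal U$ and real $\lambda_j$, evaluation at the affine combination $\sum_j\lambda_ju_j/\sum_j\lambda_j$ shows that
\begin{equation}\label{eq:transfer}
\sum_j\lambda_j>0\ \text{ and }\ \sum_j\lambda_jM(u_j)\succeq0
\quad\Longrightarrow\quad\sum_j\lambda_j\,\omega(\pi(u_j))\ge0.
\end{equation}

\begin{lemma}\label{lem:sparse}
{\rm\cite[Theorem 3]{chs}} There is an absolute constant $C_0$ with the following property. For Hermitian matrices $B_1,\dots,B_k\succeq0$ of order $m$, there are $y_j\ge0$, at most $C_0m$ of them nonzero, with
\[
\sum_jB_j\preceq\sum_jy_jB_j\preceq\frac32\sum_jB_j.
\]
\end{lemma}

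\begin{lemma}\label{lem:barrier}
{\rm\cite[Section 5.4.1]{nesterov}} Let $\bar x$ be an interior point of a closed convex cone $\mathcal C$, let $p_1,\dots,p_k\in\mathcal C$, and let $\beta>0$. If $\bar x-\sum_jp_j\in\mathcal C$ and $\bar x-\beta p_j\notin\mathcal C$ for every $j$, then each self-concordant barrier for $\mathcal C$ has parameter at least $k/\beta$.
\end{lemma}

\begin{definition}
An instance of semidefinite feasibility (SDF) consists of rational symmetric matrices $A_1,\dots,A_m$ of order $s$ and a vector $b\in\mathbb Q^m$. It is feasible if some real $X\succeq0$ satisfies $\tr(A_iX)=b_i$ for all $i$.
\end{definition}

\begin{lemma}\label{lem:pk}
{\rm\cite{pk}} There is a polynomial $q$ such that every feasible SDF instance of bit length $\ell$ has a solution with $\tr X\le2^{2^{q(\ell)}}$.
\end{lemma}

\section{The Optimality of the Standard Model}\label{sec:main}
Put $\gamma=1/8$ if all $d_i$ are even, and $\gamma=1/128$ otherwise.

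\begin{theorem}[Optimal size]\label{thm:size}
Let $\QQ$ contain all real biproduct pure states and have a semidefinite description of size $r$.
\begin{itemize}
\item[\rm(i)] If $\QQ\subseteq\PP$, then $r\ge\gamma r_*$.
\item[\rm(ii)] If each element of $\QQ$ is within $2^{-9n-18}$ of $\PP$ in trace norm, then $r\ge\gamma r_*/(4C_0)$.
\end{itemize}
Moreover, every self-concordant barrier for the cone generated by $\PP$ has parameter at least $\gamma r_*$.
\end{theorem}

Part (i) applies to $\PP$ and to its real version. In both cases the least size lies between $\gamma r_*$ and $r_*$. In particular, an exact model whose constraints have order at most $D$ needs at least $\gamma(2^n-2)$ of them, whether or not they involve partial transposes.

In the next theorem, a state is given by its local dimensions and its full matrix, whose entries have rational real and imaginary parts.

\begin{theorem}[Exact complexity]\label{thm:complete}
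For each fixed $n\ge3$, deciding whether a state belongs to $\PP$ is equivalent to SDF under polynomial-time many-one reductions. The same holds for qubit systems when $n$ is part of the input. The states produced from SDF are real, and those that belong to $\PP$ are biseparable.
\end{theorem}

Thus exact decomposability is NP-hard if and only if SDF is, and it has a polynomial-time algorithm if and only if SDF has one. By \cite{tv}, such an algorithm would also compare numbers given by arithmetic circuits.

\subsection{A Polyhedral Face}\label{sec:face}
Label the basis of $n$ qubits by $x\in\{1,-1\}^n$. Let $x^S$ be $x$ with the signs on $S$ reversed. Put $\Omega=\{x\mid x_n=1\}$ and $N=|\Omega|=2^{n-1}$. For a parameter $\kappa>0$, define
\[
t(x)=\sum_{i=1}^n2^{-i}x_i,\qquad h(x)=\exp\big(\kappa\,t(x)^3\big).
\]
Then $|t(x)|<1$, the function $h$ is injective, and $h(-x)=1/h(x)$. Set
\[
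H\ket x=h(x)\ket x,\qquad F\ket x=\ket{-x},\qquad K=H-F.
\]
On each pair $\{x,-x\}$, the matrix $K$ has eigenvalues $0$ and $h(x)+h(x)^{-1}$. Hence $K\succeq0$, and $V=\ker K$ has the orthogonal basis
\[
v_x=h(x)^{-1/2}\ket x+h(x)^{1/2}\ket{-x},\qquad x\in\Omega.
\]
Since $H$ is diagonal and $F$ is a tensor product of real symmetric matrices, $K^{\Gamma_S}=K$ for every cut.

For distinct $x,y\in\Omega$ there is exactly one cut $S$ with $y=x^S$. The vectors $v_x\pm v_y$ are products across this cut. Indeed, if $x=(a,b)$, their coefficients in the rows $a,-a$ and columns $b,-b$ form the singular matrix
\[
\begin{pmatrix}h(x)^{-1/2}&\pm h(y)^{1/2}\\ \pm h(y)^{-1/2}&h(x)^{1/2}\end{pmatrix}.
\]
The cubic exponent in $h$ ensures that these vectors account for all PPT states on $V$.

\begin{proposition}[Polyhedral face]\label{prop:face}
Every $S$-PPT matrix with range in $V$ is a nonnegative combination of the matrices $(v_x\pm v_{x^S})(v_x\pm v_{x^S})^\top$, $x\in\Omega$. Consequently, the face $\{\rho\in\PP\mid\tr(K\rho)=0\}$ is a polytope of dimension $N(N+1)/2-1$, and it consists of biseparable states.
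\end{proposition}

A subspace is \emph{fully NPT} if it supports no nonzero $S$-PPT matrix for any cut $S$. Demianowicz \cite{dem} asked whether his method of building genuinely entangled subspaces can give fully NPT ones, and in which dimensions. The stabilizer construction of Makuta, Kuzaka and Augusiak \cite{mka} gives dimension $2^{n-\Theta(\sqrt n)}$ for qubits. Proposition \ref{prop:face} gives the exact maximum.

\begin{corollary}[Fully NPT subspaces]\label{cor:npt}
The largest dimension of a fully NPT subspace of $n$ qubits is $2^{n-1}-1$. It is attained by $V_0=\{\psi\in V\mid\sum_{x\in\Omega}\psi(x)=0\}$.
\end{corollary}
\begin{proof}
Since $h$ is positive and injective, the hyperplane $V_0$ of $V$ contains no vector $v_x\pm v_y$ with $x\ne y$. By Proposition \ref{prop:face}, it is fully NPT. Conversely, every subspace of $\mathbb C^2\otimes\mathbb C^N$ of dimension at least $N$ contains a nonzero product vector \cite{partha}.
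\end{proof}

\section{Examples}\label{sec:ex}
\begin{example}
Consider $n$ qubits, so that $D=2^n$ and $\gamma=1/8$.
\end{example}
The least size is $\Theta(D^2)$, whereas counting dimensions gives only $D$. Table \ref{tab} lists some values.

\begin{table}[h]
\centering\footnotesize
\caption{Bounds on the size of an exact semidefinite description of $\PP$ for qubits.}\label{tab}
\begin{tabular}{lrrrr}
\toprule
Number of qubits&5&6&8&10\\\midrule
Dimension count $D$&32&64&256&1024\\
Lower bound $r_*/8$&120&496&8128&130816\\
Standard model $r_*$&960&3968&65024&1046528\\\bottomrule
\end{tabular}
\end{table}

The second example concerns the use of a small residual as evidence of decomposability.

\begin{example}\label{ex:tiny}
For every $k\ge1$ there is a rational tripartite state $\rho_k\notin\PP$, of bit length polynomial in $k$, such that
\[
0<f(\rho_k)\le2^{-2^{k+1}}.
\]
\end{example}
These states are constructed at the end of Appendix \ref{app:complete}. No tolerance of the form $2^{-\mathrm{poly}(\ell)}$, where $\ell$ is the input length, therefore separates the decomposable states from the others. This remains true when the approximation problem is solved to global optimality.

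\section{Conclusion}\label{sec:con}
The standard description of convex combinations of bi-PPT states has optimal size up to an absolute constant, and its exact solution is as hard as general semidefinite feasibility. A model that is smaller by more than a constant factor must restrict the input states, be less accurate, or leave the semidefinite framework.

Our size bound concerns the total order of the constraints. It does not show that the roughly $2^nD^2$ scalar unknowns of the standard model are all needed. It also leaves open the best constant, and the least size at a fixed accuracy as $n$ grows.

\appendix
\section{Rigidity of PPT Matrices near the Kernel}\label{app:rigid}
We use the notation of Section \ref{sec:face}. Fix a cut $S$ and write $\Gamma=\Gamma_S$. For a matrix $\rho$ on $n$ qubits, let $\rho^\circ$ be obtained by setting to zero all entries $\rho_{xy}$ with $y\in\{\pm x,\pm x^S\}$.

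\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\rho$ be $S$-PPT, and put $\Delta=\sqrt{\tr\rho\cdot\tr(K\rho)}$.
\begin{itemize}
\item[\rm(i)] For every $\kappa>0$, if $\Delta=0$ then $K\rho=K\rho^\Gamma=0$ and $\rho^\circ=0$.
\item[\rm(ii)] For $\kappa=1$, we have $\|\rho^\circ\|\le3\cdot8^n\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Positivity gives
\begin{equation}\label{eq:Krho}
\|K\rho\|\le\|K^{1/2}\|_\infty\,\|K^{1/2}\rho^{1/2}\|\,\|\rho^{1/2}\|_\infty\le\|K\|_\infty^{1/2}\Delta.
\end{equation}
The matrix $\rho^\Gamma$ is also positive semidefinite, and it has the same $\Delta$ because $K^\Gamma=K$. So \eqref{eq:Krho} holds for $\rho^\Gamma$ too. Define
\[
E(\rho)=H\rho H-F\rho F=K\rho H+F\rho K,\qquad G=E(\rho)-E(\rho^\Gamma)^\Gamma.
\]
Partial transposition preserves the Frobenius norm, so
\begin{equation}\label{eq:G}
\|G\|\le2\,(\|H\|_\infty+1)\,\|K\|_\infty^{1/2}\Delta.
\end{equation}
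The terms containing $F$ cancel in $G$, since $(F\rho^\Gamma F)^\Gamma=F\rho F$. For $x=(a,b)$ and $y=(a',b')$, this leaves
\begin{equation}\label{eq:entry}
G_{xy}=\big[h(a,b)h(a',b')-h(a',b)h(a,b')\big]\rho_{xy}.
\end{equation}

Let $T=\{i\mid x_i\ne y_i\}$. Call $(x,y)$ \emph{split} if $T\cap S$, $T\setminus S$ and $T^c$ are all nonempty. In that case, let $p,q,w$ be the sums of $2^{-i}x_i$ over these three sets. The logarithms of the two products in \eqref{eq:entry} differ by
\[
\kappa\big[(w+p+q)^3+(w-p-q)^3-(w-p+q)^3-(w+p-q)^3\big]=24\kappa\,pqw.
\]
Each of $p,q,w$ is an odd multiple of $2^{-j}$, where $j$ is the largest index in its set. These three indices are distinct, so $|pqw|\ge8^{1-n}$. In particular, the bracket in \eqref{eq:entry} is nonzero on split pairs.

The entries retained in $\rho^\circ$ are those with $T\notin\{\emptyset,\{1,\dots,n\},S,S^c\}$. If such a pair is not split, then $T$ is a nonempty proper subset of $S$ or of $S^c$. The pair $(x,-y)$ is then split, and
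\begin{equation}\label{eq:other}
h(y)\rho_{xy}=\rho_{x,-y}+(\rho K)_{xy}.
\end{equation}
Part (i) follows from \eqref{eq:Krho}--\eqref{eq:other}.

Now let $\kappa=1$. Then $e^{-1}<h<e$ and $\|K\|_\infty\le e+e^{-1}$, so $\|G\|\le14\Delta$ and $\|\rho K\|\le2\Delta$. By the mean value theorem, the bracket in \eqref{eq:entry} has modulus at least $24e^{-2}8^{1-n}\ge25\cdot8^{-n}$ on split pairs. The split entries of $\rho$ therefore have Frobenius norm at most $\frac{14}{25}8^n\Delta$. By \eqref{eq:other}, the other entries of $\rho^\circ$ have norm at most $e\,(\frac{14}{25}8^n+2)\Delta$. The sum of these bounds is at most $3\cdot8^n\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:face}]
Let $\rho$ be $S$-PPT with range in $V$. Then $\rho=\sum_{x,y\in\Omega}c_{xy}v_xv_y^\top$, where $c_{xy}=\sqrt{h(x)h(y)}\,\rho_{xy}$ and $c\succeq0$. By Lemma \ref{lem:rigid}(i), $c$ is a direct sum of $2\times2$ blocks on the pairs $\{x,x^S\}$. For $y=x^S$, the equations $K\rho=K\rho^\Gamma=0$ give
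\begin{align*}
c_{xx}&=\rho_{-x,x}=(\rho^\Gamma)_{-y,y}=h(y)(\rho^\Gamma)_{yy}=c_{yy},\\
h(y)\rho_{xy}&=\rho_{x,-y}=(\rho^\Gamma)_{x,-y}=h(y)(\rho^\Gamma)_{xy}=h(y)\rho_{yx}.
\end{align*}
Each block is thus real, positive semidefinite and constant on its diagonal. It is a nonnegative combination of the projectors onto $(1,1)$ and $(1,-1)$, which proves the first claim.

If $\rho\in\PP$ and $\tr(K\rho)=0$, every component in \eqref{eq:P} has range in $V$. So the face is the convex hull of the projectors onto the vectors $v_x\pm v_y$. Their span contains all $v_xv_y^\top+v_yv_x^\top$ and all $v_xv_x^\top+v_yv_y^\top$ with $x\ne y$. As $N\ge3$, it is the space of all real symmetric matrices with range in $V$. This space has dimension $N(N+1)/2$, and the trace condition removes one dimension.
\end{proof}

\section{Size Analysis}\label{app:size}
In this appendix $\kappa=1$. We first place many copies of the qubit construction in the given system.

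A \emph{box} is a choice of two distinct basis labels for each party, named $1$ and $-1$. It determines $2^n$ product basis vectors, called its points. The principal submatrix of an $S$-PPT matrix on a box is an $S$-PPT matrix on $n$ qubits. An \emph{edge} of a box is a two-element set $\{x,y\}\subseteq\Omega$. In a list of boxes, an edge is \emph{private} if none of its four points $\pm x,\pm y$ lies in another box of the list.

\begin{lemma}[Packing]\label{lem:pack}
There is a list of boxes with $k\ge\gamma r_*$ private edges, in which each point lies in at most $2^n$ boxes.
\end{lemma}
\begin{proof}
Recall that $r_*=2(N-1)D$. If all $d_i$ are even, divide each local basis into pairs. This gives $D/(2N)$ disjoint boxes, so $k=\frac D{2N}\binom N2=r_*/8$.

In general, divide each local basis into parts of size $2$ or $3$. The products of these parts partition the points into cells. In a cell with $D'\le3^n$ points, choose $L=\lceil D'/2^{n+3}\rceil\le2^n$ boxes independently and uniformly. A given point of the cell lies in a random box with probability $2^n/D'$. So a given edge of a given box fails to be private with probability at most $4(L-1)2^n/D'<1/2$. Some choice therefore has at least $\frac L2\binom N2\ge D'(N-1)/64$ private edges. Summing over the cells gives $k\ge r_*/128$.
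\end{proof}

Fix such a list and number its private edges $1,\dots,k$. For the $j$th edge $\{x,y\}$, let $\phi_j=v_x+v_y$, placed in the corresponding box. Put $\rho_j=\phi_j\phi_j^\top/\|\phi_j\|^2$. This is a real biproduct pure state, and $\|\phi_j\|^2\le2(e+e^{-1})<8$.

\begin{lemma}[Independent witnesses]\label{lem:wit}
For every $J\subseteq\{1,\dots,k\}$ and $0<\tau\le1$, there is a real symmetric $W$ with $\|W\|_\infty\le22\cdot512^n/\tau$ such that
\[
\tr(W\rho)\ge0\quad(\rho\in\PP),\qquad
\tr(W\rho_j)=\tau\quad(j\in J),\qquad
\tr(W\rho_j)\ge\tfrac12\quad(j\notin J).
\]
\end{lemma}
\begin{proof}
Fix a box $B$. For $x,y\in\Omega$, put $\sigma_{xy}=-1$ if $\{x,y\}$ is a private edge of $B$ with index in $J$. Otherwise put $\sigma_{xy}=1$, including when $x=y$. On this box define
\[
A_B=\sum_{x,y\in\Omega}\sigma_{xy}\sqrt{h(x)h(y)}\,\ket x\bra y,\qquad
W_B=A_B+\tau I+\frac{7\cdot256^n}{\tau}K.
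\]
Let $\rho$ be an $S$-PPT matrix on the box. The principal block of $A_B$ on each pair $\{x,x^S\}$ is positive semidefinite, so $\tr(A_B(\rho-\rho^\circ))\ge0$. Since $\|A_B\|\le eN$, Lemma \ref{lem:rigid}(ii) gives
\[
\tr(A_B\rho)\ge-eN\cdot3\cdot8^n\Delta\ge-5\cdot16^n\Delta.
\]
By the arithmetic--geometric mean inequality, the other two terms of $W_B$ contribute at least $2\sqrt7\cdot16^n\Delta$. Hence $\tr(W_B\rho)\ge0$.

Extend each $W_B$ by zero and let $W=\sum_BW_B$. Then $\tr(W\rho)\ge0$ on $\PP$. We have $\|W_B\|_\infty\le22\cdot256^n/\tau$, and each point lies in at most $2^n$ boxes. This gives the norm bound. Finally, $\phi_j$ is supported outside all other boxes, and $K\phi_j=0$ in its own box. Therefore
\[
\tr(W\rho_j)=\tau+\frac{2+2\sigma_{xy}}{\|\phi_j\|^2},
\]
which has the required values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Choose $u_j\in\mathcal U$ with $\pi(u_j)=\rho_j$ and $M_j:=M(u_j)\succeq0$. Put $\bar M=\sum_jM_j$.

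\textit{Exact descriptions.} Suppose that $\QQ\subseteq\PP$ and $r<k$, so that $k\ge2$. With $\bar M^+$ the pseudoinverse,
\[
\sum_j\tr(\bar M^+M_j)=\operatorname{rank}\bar M\le r.
\]
Hence $\tr(\bar M^+M_i)\le r/k$ for some $i$. The range of $M_i$ lies in that of $\bar M$, so $M_i\preceq(r/k)\bar M$.

Put $\theta=1-1/(2k)>r/k$, and let $\lambda_j=\theta$ for $j\ne i$ and $\lambda_i=\theta-1$. These coefficients satisfy the hypotheses of \eqref{eq:transfer}. Take $W$ from Lemma \ref{lem:wit} with $J=\{1,\dots,k\}\setminus\{i\}$. Then
\[
0\le\sum_j\lambda_j\tr(W\rho_j)\le k\tau-\frac1{4k},
\]
which is false for small $\tau$. Thus $r\ge k\ge\gamma r_*$.

\textit{Approximate descriptions.} Apply Lemma \ref{lem:sparse} to the matrices $M_j\oplus1$. We obtain weights $y_j\ge0$, with support $J$, such that
\[
|J|\le2C_0r,\qquad\sum_jy_jM_j\succeq\bar M,\qquad k\le\sum_jy_j\le\frac{3k}2.
\]
Take $W$ from Lemma \ref{lem:wit} for this $J$ and $\tau=1/100$. Since $2^{-9n-18}\|W\|_\infty<\tau$, the affine function $\omega(\rho)=\tr(W\rho)+\tau$ is nonnegative on $\QQ$. Now \eqref{eq:transfer}, with $\lambda_j=y_j-1/2$, gives
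\[
\frac{k-|J|}4\le\frac12\sum_j\omega(\rho_j)\le\sum_jy_j\omega(\rho_j)\le3\tau k.
\]
So $|J|\ge k/2$, and $r\ge k/(4C_0)$.

\textit{Barriers.} The cone $\mathcal C$ generated by $\PP$ is closed and has $I$ in its interior. For $\delta>0$, the point $\bar x=\delta I+\sum_j\rho_j$ is therefore interior, and $\bar x-\sum_j\rho_j\in\mathcal C$. Fix $\beta>1$. Let $W_i$ be the witness for $J=\{1,\dots,k\}\setminus\{i\}$. Then
\[
\tr\big(W_i(\bar x-\beta\rho_i)\big)\le\delta\tr W_i+k\tau-\frac{\beta-1}2.
\]
This is negative for all $i$ if first $\tau$ and then $\delta$ are small enough. Lemma \ref{lem:barrier} bounds the parameter below by $k/\beta$, and we let $\beta\to1$.
\end{proof}

\section{Exact Complexity}\label{app:complete}
We first bound the solutions of an SDF instance. We then express feasibility as a sum of positive semidefinite matrices on prescribed subspaces, and finally encode that sum in a quantum state. The first step is the familiar device of repeated squaring; compare \cite{tv} and \cite[Lemma 7.2]{bcn}.

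\begin{lemma}[Normalization]\label{lem:norm}
SDF reduces in polynomial time to instances in which every solution has trace at most $1$.
\end{lemma}
\begin{proof}
Take $k=\lceil q(\ell)\rceil$ from Lemma \ref{lem:pk}, and introduce real variables subject to
\begin{equation}\label{eq:chain}
t_0=\frac12,\qquad\begin{pmatrix}t_{j+1}&t_j\\t_j&1\end{pmatrix}\succeq0\quad(0\le j<k).
\end{equation}
Require also $t_k\le1$, $Y\succeq0$, $\tr Y\le1$ and $\tr(A_iY)=b_it_k$. Since \eqref{eq:chain} forces $t_k\ge2^{-2^k}$, a solution gives the original solution $X=Y/t_k$. Conversely, a solution as in Lemma \ref{lem:pk} gives $t_j=2^{-2^j}$ and $Y=t_kX$.

Place $Y$, the $k$ blocks in \eqref{eq:chain}, and the scalars $1-t_k$ and $1-\tr Y$ on the diagonal of one matrix. All $t_j$ are at most $1$, so its trace is at most $2k+2$. Dividing by $2k+2$ completes the reduction.
\end{proof}

Fix a normalized instance. Let $\mathcal V\subset\mathbb R^s$ consist of $0$, the basis vectors $e_a$, and the vectors $e_a\pm e_b$ with $a<b$. Define $c(v),\beta\in\mathbb Q^m$ by
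\[
c(v)_i=v^\top A_iv,\qquad\beta_i=s\tr A_i-b_i.
\]
In $\mathbb R\oplus\mathbb R^s\oplus\mathbb R^m$, let $U_1,\dots,U_\mu$ be the following subspaces: the summand $\mathbb R^s$, the summand $\mathbb R^m$, and the lines spanned by $(1,\pm v,c(v))$ for $v\in\mathcal V$. Choose a rational $\Lambda\ge s^2\max_v\|c(v)\|^2+\|\beta\|^2$ of polynomial bit length, and put
\[
Z=\begin{pmatrix}s^2&0&\beta^\top\\0&sI_s&0\\\beta&0&\Lambda I_m\end{pmatrix}\succeq0.
\]

\begin{lemma}[Sums on subspaces]\label{lem:sub}
The instance is feasible if and only if there are Hermitian matrices $X_j$ with
\begin{equation}\label{eq:sum}
Z=\sum_{j=1}^\mu X_j,\qquad X_j\succeq0,\qquad\operatorname{range}X_j\subseteq\operatorname{span}_{\mathbb C}U_j.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:sum} holds. Let $X$ be the term on $\mathbb R^s$. Let $w_v$ be the total coefficient of the rank-one terms belonging to $(1,\pm v,c(v))$. The middle and lower left blocks give
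\[
X+\sum_vw_vvv^\top=sI,\qquad\sum_vw_vc(v)=\beta.
\]
So $X$ is real and $\tr(A_i(sI-X))=\beta_i$, which means $\tr(A_iX)=b_i$.

Conversely, let $X$ be a solution. Its entries have modulus at most $1$, so $sI-X$ is diagonally dominant with nonnegative diagonal. Hence $sI-X=\sum_{v\ne0}w_vvv^\top$ with $w_v\ge0$. Taking traces gives $\sum_{v\ne0}w_v\le s^2$, so we can choose $w_0\ge0$ with $\sum_vw_v=s^2$.

Divide each $w_v$ equally between $(1,v,c(v))$ and $(1,-v,c(v))$. The resulting sum of rank-one terms, together with $X$, agrees with $Z$ except in the last diagonal block. The remainder there is $\Lambda I-\sum_vw_vc(v)c(v)^\top\succeq0$, and we take it as the term on $\mathbb R^m$.
\end{proof}

Let $R_j$ be $\tr Z$ times the orthogonal projector onto $U_j$, and let $R=\sum_jR_j$. These matrices are rational. The three coordinate summands occur among the $U_j$, so $R\succeq Z$. Every solution of \eqref{eq:sum} satisfies $X_j\preceq R_j$.

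Consider the directed graph on $\{0,1,\dots,\mu+1\}$ with arcs $(0,j)$ and $(j,\mu+1)$ for $1\le j\le\mu$. Both arcs $e$ at the vertex $j$ receive the matrix $R_e=R_j$. Parties $1$ and $2$ have bases labelled by the vertices. Parties $3,\dots,n$ each hold a qubit, and party $n$ also holds a register $\mathbb C^{1+s+m}$. For $l\in\{0,1\}$ and an arc $e=(p,q)$, write
\[
\ket{pql}=\ket p\ket q\ket l^{\otimes(n-2)},\qquad g_e=\ket{qp0}+\ket{pq1}.
\]
Define the positive semidefinite matrix
\begin{equation}\label{eq:state}
\tilde\rho=\sum_eg_eg_e^\top\otimes R_e+\sum_{p,l}\ket{ppl}\bra{ppl}\otimes Y_{p,l},
\end{equation}
where
\[
Y_{0,0}=Y_{\mu+1,1}=Z,\qquad Y_{0,1}=Y_{\mu+1,0}=R-Z,\qquad Y_{j,0}=Y_{j,1}=R_j\quad(1\le j\le\mu).
\]

\begin{proposition}[Encoding]\label{prop:encode}
If \eqref{eq:sum} has a solution, then $\tilde\rho/\tr\tilde\rho$ is biseparable. If $\tilde\rho/\tr\tilde\rho\in\PP$, then \eqref{eq:sum} has a solution.
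\end{proposition}
\begin{proof}
For $e=(p,q)$ and $|\theta|=1$, the vectors
\[
g_e+\theta\ket{pp0}+\bar\theta\ket{qq1},\qquad g_e+\theta\ket{qq0}+\bar\theta\ket{pp1}
\]
are products across the cuts $\{1\}$ and $\{2\}$, respectively. Averaging their outer products over the fourth roots of unity gives
\begin{align*}
C_e&=g_eg_e^\top+\ket{pp0}\bra{pp0}+\ket{qq1}\bra{qq1},\\
C'_e&=g_eg_e^\top+\ket{qq0}\bra{qq0}+\ket{pp1}\bra{pp1}.
\end{align*}
Given \eqref{eq:sum}, put $X_e=X_j$ on both arcs at $j$. Then
\[
\tilde\rho=\sum_e\big[C_e\otimes X_e+C'_e\otimes(R_e-X_e)\big],
\]
which proves the first claim.

For the second, suppose that $\tilde\rho=\sum_S\rho_S$ with each $\rho_S$ being $S$-PPT. For basis strings $\xi,\zeta$ of the systems other than the register, let $\rho_S[\xi,\zeta]$ denote the corresponding block on the register. No cut contains party $n$, so the register is never transposed.

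\textit{Step 1: symmetry.} Consider the local unitary that changes the sign of the labels $1,\dots,\mu$ of party $1$, and the sign of $\ket1$ on the qubit of party $n$. It maps each $g_e$ to $\pm g_e$, so it preserves $\tilde\rho$. After averaging each $\rho_S$ with its conjugate by this unitary, we may assume that $\rho_S[pp0,pp1]=0$ for all $p$.

\textit{Step 2: support.} Since $0\preceq\rho_S\preceq\tilde\rho$, each $\rho_S$ vanishes on $\ker\tilde\rho$. So its block rows vanish at the \emph{unused} strings, namely those not occurring in \eqref{eq:state}. For the same reason, its four blocks on the two strings of $g_e$ all equal one matrix $X_{e,S}\succeq0$, and $\sum_SX_{e,S}=R_e$.

\textit{Step 3: the other cuts.} Let $e=(p,q)$ and $S\notin\{\{1\},\{2\}\}$. In $\rho_S^{\Gamma_S}$, the block $X_{e,S}$ occurs in the row whose string agrees with $pq1$ on $S$ and with $qp0$ elsewhere. If $S=\{1,2\}$, this string is $pq0$, which is unused because $(q,p)$ is not an arc. Otherwise its qubits are not all equal, so it is again unused. The diagonal block in that row is zero, and positivity gives $X_{e,S}=0$.

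\textit{Step 4: the cuts $\{1\}$ and $\{2\}$.} Write $S=1,2$ for these cuts. We have
\[
\rho_1^{\Gamma_1}[ppl,qql']=\rho_1[qpl,pql'],\qquad
\rho_2^{\Gamma_2}[ppl,qql']=\rho_2[pql,qpl'].
\]
The graph has no pair of opposite arcs. By Steps 1 and 2, the only off-diagonal blocks among these that can be nonzero are therefore
\[
\rho_1^{\Gamma_1}[pp0,qq1]=X_{e,1},\qquad\rho_2^{\Gamma_2}[qq0,pp1]=X_{e,2}\qquad(e=(p,q)),
\]
and their adjoints. With $\Xi=\sum_p(\ket{pp0}-\ket{pp1})\otimes I$, it follows that
\begin{align*}
0\preceq\sum_{S=1,2}\Xi^\top\rho_S^{\Gamma_S}\Xi
&=\sum_{S=1,2}\sum_{p,l}\rho_S[ppl,ppl]-2\sum_eR_e\\
&\preceq\sum_{p,l}Y_{p,l}-4R=0.
\end{align*}
Equality holds throughout. Hence all other components vanish at the strings $ppl$, and $\rho_S^{\Gamma_S}\Xi=0$ for $S=1,2$. No arc enters the vertex $0$, so the block row $000$ of these two equations reads
\[
\rho_1[000,000]=\sum_jX_{(0,j),1},\qquad\rho_2[000,000]=0.
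\]
Thus $Z=Y_{0,0}=\sum_jX_{(0,j),1}$. Since $0\preceq X_{(0,j),1}\preceq R_j$, this is a solution of \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Since $2^n\le D$, the system \eqref{eq:P} has polynomial length. Introduce a second variable for each $\rho_S^{\Gamma_S}$, and represent complex matrices by real ones of twice the order. This reduces membership in $\PP$ to SDF. For fixed $n$, the converse reduction is given by Lemmas \ref{lem:norm} and \ref{lem:sub} and Proposition \ref{prop:encode}.

For qubits, start from \eqref{eq:state} with three parties, of dimensions $d_1,d_2,d_3$. Let $n_i\ge3$ be minimal with $2^{n_i-1}-1\ge d_i$, so that $2^{n_i}=O(d_i)$. On $n_i$ qubits take the subspace $V_0$ of Corollary \ref{cor:npt}, with $\kappa=8^{n_i}\ln2$. Each $h(x)$ is then a power of $2$ whose integer exponent has modulus at most $8^{n_i}$. So a rational injective map $L_i:\mathbb C^{d_i}\to V_0$ can be computed in polynomial time.

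Put $L=L_1\otimes L_2\otimes L_3$, and let $\rho'$ be $L\tilde\rho L^\top$ divided by its trace. If the instance is feasible, $\rho'$ is biseparable. Conversely, take a decomposition \eqref{eq:P} of $\rho'$. Suppose that a cut divides the $i$th group of qubits. The partial trace of its component onto that group has range in $V_0$ and is PPT across a bipartition of the group. By Corollary \ref{cor:npt} this partial trace is zero, and so is the component.

Every remaining component is PPT across a bipartition of the three groups. Applying left inverses of the $L_i$ preserves this property and gives a decomposition of $\tilde\rho$. By Proposition \ref{prop:encode} and Lemma \ref{lem:sub}, the instance is feasible.
\end{proof}

\begin{proof}[Construction for Example \ref{ex:tiny}]
For $0\le\eta\le1$, add the equation $t_k=\eta$ to \eqref{eq:chain}. Place the $k$ blocks on the diagonal of one matrix and divide by $2k$. This gives a normalized instance, which is feasible exactly when $\eta\ge\eta_k:=2^{-2^k}$. Only one datum depends on $\eta$, namely a right-hand side $b_i=\eta/(2k)$.

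Choose one $\Lambda$ valid for all $\eta\in[0,1]$, and form $\tilde\rho(\eta)$ as in \eqref{eq:state} with $n=3$. Its trace is $8\tr R\ge8$ and does not depend on $\eta$. The matrices $\tilde\rho(\eta)$ and $\tilde\rho(0)$ differ in at most eight entries, each by at most $\eta$.

Let $\rho_k$ be the normalization of $\tilde\rho(0)$. Its bit length is polynomial in $k$. By Lemma \ref{lem:sub} and Proposition \ref{prop:encode}, $\rho_k\notin\PP$, while the normalization of $\tilde\rho(\eta_k)$ lies in $\PP$. Hence $0<f(\rho_k)\le\eta_k^2=2^{-2^{k+1}}$.
\end{proof}

\end{document}
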